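\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\W}{\mathcal W}
\newcommand{\s}{\mathsf{s}}
\newcommand{\tsink}{\mathsf{t}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\gap}{\operatorname{gap}}

\title{Ollivier--Ricci Curvature with Real Lengths\\Has No Small Affine Min-Cut Formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the local distances are integers between $1$ and $D$, the Ollivier--Ricci curvature of an edge with $n$ neighbours on each side is given by one minimum cut on $O(nD)$ nodes, with the masses as capacities. This leaves out the real lengths on which Ricci flows run. We prove that the restriction is inherent. We allow any network, designed with full knowledge of the lengths, whose capacities are affine in the masses and whose cut value is an affine function of the masses minus the transport cost. For explicit lengths in $[1,3]$, every such network has $2^{n^{\Omega(1)}}$ nodes. For integer lengths with $n\le D\le2^{n^{1/400}}$, the worst case needs $2^{\Omega(\sqrt{\log n\log D})}$ nodes. Hence polynomial size suffices for all instances exactly when $D$ is polynomial in $n$, and size $n^{O(1)}D^{o(1)}$ is impossible. The bounds are unconditional and separate minimum-cost flow from maximum flow under affine reductions. They rest on a lower bound of independent interest: deciding whether a subgraph of a fixed weighted digraph with $M$ arcs has a negative cycle can require directed monotone switching networks, and so monotone formulas, of size $2^{M^{\Omega(1)}}$.
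\end{abstract}

\section{Introduction}
\label{sec:intro}

The Ollivier--Ricci (OR) curvature of an edge \citep{ollivier} is determined by the cost of an optimal transport between the neighbourhoods of its endpoints. It guides graph rewiring \citep{topping} and drives the discrete Ricci flow, which detects communities by repeatedly changing the edge lengths \citep{ni}.

\citet{micaletto} showed that on an unweighted graph this transport problem is a single minimum cut. The local distances lie in $\{1,2,3\}$, so the dual potentials take three levels, and the network has one node per vertex and threshold between levels. For distances in $\{1,\dots,D\}$ the network grows by a factor of order $D$. After a step of Ricci flow the lengths are in general no longer small integers, and this is the first limitation which that paper lists.

There are reasons to hope for a better network. The factor $D$ comes from writing potentials in unary, and a binary encoding might reduce it to a power of $\log D$. A tree metric with arbitrary real lengths needs only one node per edge (Section~\ref{sec:cut}), although its optimal potentials can take exponentially many values. Transport is a linear program with $n^2$ variables, so extension complexity gives no obstruction. Running time gives none either, since minimum-cost flow and maximum flow both take almost-linear time on polynomially bounded data \citep{chen}.

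We show that no such network exists. Call a network a \emph{cut formulation} of a transport problem if its capacities are affine in the masses and its minimum cut gives the cost up to sign and an affine term (Definition~\ref{def:formulation}). Nothing else is assumed. The nodes need not stand for vertices or levels, the coefficients may be arbitrary reals, and the time spent designing the network is free. When the set of distances $\{1,2,3\}$ is replaced by the interval $[1,3]$, the worst-case number of nodes goes from $O(n)$ to $2^{n^{\Omega(1)}}$.

\paragraph{Contributions.}
\begin{itemize}
\item[(C1)] \textbf{Lower bound} (Section~\ref{sec:cut}). For large $n$ and $D\ge n$, explicit distances in $\{1,\dots,D\}$ force every cut formulation to have $2^{\gamma\min\{\sqrt{\log n\log D},\,n^\gamma\}}$ nodes, with $\gamma=1/400$, even if an additive error $1/D$ is allowed (Theorem~\ref{thm:main}).
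\item[(C2)] \textbf{Negative cycles} (Section~\ref{sec:cycles}). The residual graphs of a cut formulation form a monotone switching network that detects negative cycles. We prove that such networks can need $2^{M^{\Omega(1)}}$ nodes for a weighted digraph with $M$ arcs (Theorem~\ref{thm:cycles}). This is the main technical step.
\item[(C3)] \textbf{Consequences} (Section~\ref{sec:consequences}). All instances have polynomial-size cut formulations if and only if $D=n^{O(1)}$ (Corollary~\ref{cor:threshold}). Transport with real lengths has no polynomial-size affine reduction to transport on an unweighted graph (Corollary~\ref{cor:metric}). If the walk is fixed and the capacities are affine in the lengths instead, $2^{\Omega(\sqrt n)}$ nodes are needed (Proposition~\ref{prop:lengths}).
\end{itemize}

\section{Background and Related Work}
\label{sec:background}

\paragraph{Ollivier--Ricci curvature.}
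Let $G$ be a connected graph with positive edge lengths and shortest-path distance $\dist$, and let $m_u$ be a probability measure on the closed neighbourhood of $u$. The curvature of an edge $(i,j)$ is $\kappa(i,j)=1-\W_1(m_i,m_j)/\dist(i,j)$.

Fix sets $P,N$ of size $n$ and a positive matrix $c\in\mathbb R^{P\times N}$. For probability measures $\mu$ on $P$ and $\nu$ on $N$, let
\[
\W_c(\mu,\nu)=\min\Bigl\{\sum_{x,y}c(x,y)\,\zeta_{xy}:\ \zeta\ge0,\ \sum_y\zeta_{xy}=\mu(x),\ \sum_x\zeta_{xy}=\nu(y)\Bigr\}.
\]
If $\max c\le3\min c$, this is the transport problem of one edge. Let $G_c$ have the edge $ij$, the edges $ix$ for $x\in P$ and the edges $jy$ for $y\in N$, all of length $\min c$, and an edge $xy$ of length $c(x,y)$ for each $(x,y)\in P\times N$. The graph is bipartite, so any other path from $x$ to $y$ has at least three edges, and $\dist(x,y)=c(x,y)$. For the weighted walk $m_i=\mu$, $m_j=\nu$ we get $\kappa(i,j)=1-\W_c(\mu,\nu)/\min c$. We therefore state our bounds for $\W_c$. We write $[k]=\{1,\dots,k\}$ and $\log=\log_2$.

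\paragraph{What a cut can express.}
The unary network comes from the reduction of closure problems to cuts \citep{picard,hochbaum,ishikawa}. \citet{kolmogorov} and \citet{zivny} study which functions of \emph{prescribed} binary variables a cut can represent, whereas we leave the encoding free. Lower bounds for general linear formulations \citep{yannakakis,fmptw} do not apply, because transport has a small one. The closest work in aim is that of \citet{fiorini}. They prove that the assignment polytope has no small formulation by uncapacitated flows, and they call for further separations between modelling tools. \citet{hertrich} prove a lower bound for the same polytope against tropical circuits with scalar gates. Both papers concern dynamic programs with variable costs, and we know of no earlier lower bound for cut formulations of transport. A connection between formulations and monotone complexity, in the opposite direction to ours, is discussed by \citet{gjw}.

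\paragraph{Monotone lower bounds.}
Directed connectivity has monotone depth $\Theta(\log^2n)$ \citep{kw}. Weighted threshold functions have monotone depth $O(\log^2n)$ however large the weights are \citep{beimel}. Negative-cycle detection combines these two tasks, and we show that it can need polynomial depth.

Repeated $(\min,+)$ squaring detects negative cycles in depth $O(\log^2n)$ with real-valued monotone gates. The usual lifting theorems \citep{rm,ggks} also hold for such gates \citep{bonet,ggks}, so they cannot prove our bound. \citet{derezende} separate real from Boolean monotone formulas by a rank argument, for a function built from pebbling formulas. Our proof is combinatorial and treats switching networks directly. It borrows the removal of small error sets from \citet{ggks} and blockwise density from \citet{glmwz}. Lemma~\ref{lem:route} contains a variant of the full-range lemma of \citet{lmmpz}, proved with Janson's inequality as in \citet{rossman}. Splitting a path recursively goes back to \citet{savitch}. The new parts are the graph and the way in which the proof moves a violated constraint to larger and larger scales.

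\section{A Cut Formulation Is a Switching Network}
\label{sec:cut}

\begin{definition}[Cut formulation]
\label{def:formulation}
Let $f$ be a real function on a polytope $\Theta$. A \emph{cut formulation} of $f$ of \emph{size} $S$ and \emph{error} $\varepsilon$ consists of an affine function $A$ and a directed network on $S$ nodes, including a source $\s$ and a sink $\tsink$. Every capacity is an affine function of $\theta$ that is non-negative on $\Theta$, and the minimum cut value $F(\theta)$ satisfies
\[
|A(\theta)-F(\theta)-f(\theta)|\le\varepsilon\qquad\text{for all }\theta\in\Theta.
\]
The formulation is \emph{exact} if $\varepsilon=0$.
\end{definition}

For $f=\W_c$ the parameter is $\theta=(\mu,\nu)$. The minus sign is the natural one, since $F$ is concave and $\W_c$ is convex. Infinite capacities can be replaced by a large constant. By continuity, a network that is correct for all strictly positive masses is correct on all of $\Theta$. In these terms, \citet[Theorem~1]{micaletto} gives every $c\in\{1,\dots,D\}^{P\times N}$ an exact formulation of size $2n(D-1)+2$.

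The model also covers several cuts combined by sums and maxima, and the sizes add. Parallel composition gives sums. Series composition gives maxima, after an arc $\s\to\tsink$ of capacity $C-A$ is added to each part, for a common large constant $C$. In particular, transport on a tree is a sum of absolute values of linear forms, one per edge, and has a formulation of linear size.

\begin{theorem}
\label{thm:main}
Let $\gamma=1/400$. For all sufficiently large $n$ and all integers $D\ge n$, there is an explicit $c\in\{1,\dots,D\}^{P\times N}$ with $\max c\le3\min c$ such that every cut formulation of $\W_c$ with error at most $1/D$ has size at least
\[
2^{\,\gamma\min\{\sqrt{\log n\,\log D},\ n^{\gamma}\}}.
\]
\end{theorem}

The proof evaluates the formulation only at measures that are uniform on a subset, so the precision of the masses plays no role. Its first step removes the capacities.

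\begin{definition}[Switching network]
A (directed, monotone) \emph{switching network} over a set $E$ is a directed multigraph with terminals $\s,\tsink$ in which every arc is labelled by an element of $E$. It \emph{accepts} $\Gamma\subseteq E$ if the arcs with labels in $\Gamma$ contain a path from $\s$ to $\tsink$.
\end{definition}

Given points $\theta_e\in\Theta$ for $e\in E$ and a non-empty $\Gamma\subseteq E$, let $\theta_\Gamma$ be the mean of the $\theta_e$ with $e\in\Gamma$, and let
\[
\gap(\Gamma)=\sum_{e\in\Gamma}f(\theta_e)-|\Gamma|\,f(\theta_\Gamma),\qquad\gap(\emptyset)=0.
\]

\begin{lemma}[Residual graphs]
\label{lem:residual}
Let $|E|=M\ge2$, and let every $\gap(\Gamma)$ be a non-negative integer. If $f$ has a cut formulation of size $S$ and error $\varepsilon\le(MS)^{-2}$, then a switching network on $S$ nodes accepts exactly the sets $\Gamma$ with $\gap(\Gamma)>0$.
\end{lemma}

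\begin{proof}[Proof sketch]
Let $\varepsilon=0$. Take a maximum flow at $\theta_e$ and label its residual arcs by $e$. The gap of $\Gamma$ is zero exactly when one cut is minimum at all the $\theta_e$ with $e\in\Gamma$, that is, when some cut is crossed by none of their residual arcs. All full proofs are in Appendix~\ref{app:proofs}.
\end{proof}

For transport we take pairs of Dirac masses as the $\theta_e$. A positive gap then means that the corresponding pairs are not cyclically monotone.

\begin{proposition}
\label{prop:costs}
Let $H$ be a loopless directed multigraph with arc set $E$, $|E|\le n$, and integer weights $\wt$. Let $U\ge\sum_e|\wt(e)|$ be a positive integer. There are $c\in\{U,\dots,3U\}^{P\times N}$ and points $\theta_e$ such that, for $f=\W_c$, every $\gap(\Gamma)$ is a non-negative integer, which is positive if and only if $\Gamma$ contains a negative cycle.
\end{proposition}

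\section{Negative Cycles Need Large Networks}
\label{sec:cycles}

\begin{theorem}
\label{thm:cycles}
Let $K\ge32$ be a power of two and let $R$ be an integer with $2\le R\le K$. There is an explicit loopless directed multigraph $H$ with at most $K^{66}$ arcs and integer weights of absolute value at most $K^{6R^2}$ with the following property. Every switching network that accepts exactly the arc sets containing a negative cycle has more than $K^{R-1}$ nodes.
\end{theorem}

A monotone formula is a series-parallel switching network. So for $R=K$ this function of $M$ variables needs monotone formulas of size $2^{M^{\Omega(1)}}$, and monotone circuits of fan-in two need depth $M^{\Omega(1)}$.

The idea is as follows. For any potential, a negative cycle has an arc of negative reduced weight, which we think of as a debt. An accepting path leaves the set of nodes reachable through non-negative arcs only at an arc labelled by a debt. We follow shorter and shorter subpaths, and maintain that the subpath leaves this set for each of many locations of the debt. Shortening the subpath loses locations. To regain them, we repay the debt with a larger loan, which falls due in an unused part of the cycle. A small network has too few pairs of nodes to notice the change. In the end one arc has to account for many locations, which is impossible.

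\paragraph{Steps.}
Put
\[
w=K^2,\qquad Q=K^{6R},\qquad b=\log Q\le K^2,\qquad T=K^{29}.
\]
A \emph{link} is a triple $(k,u,v)\in[R]\times[w]\times[w]$. It owns a \emph{credit block} and a \emph{debit block}. Each block is a sequence of $b$ \emph{steps}, one for each bit position $h=b-1,\dots,0$ in this order. The step $p$ at bit position $h$ has the coefficient $\omega_p=2^hQ^{k-1}$ in the credit block and $\omega_p=-2^hQ^{k-1}$ in the debit block.

The blocks are grouped into \emph{corridors} $(k,u)$, with $0\le k\le R$ and $u\in[w]$. The link $(k,u,v)$ has its credit block in the corridor $(k-1,u)$ and its debit block in the corridor $(k,v)$. Within a corridor, all credit blocks precede all debit blocks. Concatenate the corridors in any order that ends with $(0,1)$, and number the steps $1,\dots,L$. Then $L=2Rw^2b\le2K^7$.

Let $\Lambda$ be the set of vectors that give each link an \emph{amount} in $\{0,\dots,Q-1\}$. For $\lambda\in\Lambda$ and a step $p$ at bit position $h$, let $\omega_p(\lambda)$ be $\omega_p$ times bit $h$ of the amount of the link that owns $p$. The two blocks of a link cancel, so $\sum_p\omega_p(\lambda)=0$.

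\paragraph{The graph.}
Layer $0$ of $H$ is a single vertex $o$, and layer $p\in[L]$ consists of the vertices $(p,q)$ with $q\in[T]$. Every vertex of layer $p-1$ is joined to every vertex of layer $p$ by two arcs, of weights $0$ and $\omega_p$. Every vertex of layer $L$ is joined to $o$ by an arc of weight $-1$. There are at most $2T^2L\le K^{66}$ arcs, and the weights are at most $Q^R=K^{6R^2}$ in absolute value.

A \emph{route} is a vector $z\in[T]^L$. The cycle $C(\lambda,z)$ visits $o,(1,z_1),\dots,(L,z_L)$ and uses the arc of weight $\omega_p(\lambda)$ at step $p$. Its weight is $-1$.

\paragraph{Potentials.}
For a step $p$ in a corridor $(k,u)$, fix a set $\Sigma_p$ of three integers that contains $0$, $|\omega_p|$ and $Q^k$. A \emph{table} $\xi$ gives each vertex $(p,q)$ a value in $\Sigma_p$. Its \emph{pattern} along a route $z$ is $\xi_z=(\xi(p,z_p))_{p\in[L]}$. For $\lambda'\in\Lambda$ and a table $\xi$, define the potential
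\[
\pi(o)=0,\qquad\pi(p,q)=\xi(p,q)+\sum_{p'\le p}\omega_{p'}(\lambda').
\]
The \emph{reduced weight} of an arc under $(\lambda',\xi)$ is its weight, plus the potential of its tail, minus that of its head. Write $\sigma=\xi_z$ and $\sigma_0=0$. Along $C(\lambda,z)$ the reduced weights are
\begin{equation}
\label{eq:reduced}
\omega_p(\lambda)-\omega_p(\lambda')+\sigma_{p-1}-\sigma_p\ \text{ at step }p,\qquad\sigma_L-1\ \text{ on the arc into }o.
\end{equation}

\begin{definition}[Histories and their patterns]
\label{def:history}
A \emph{history} of depth $k\in\{0,\dots,R-1\}$ is a sequence $\eta=(v_1,h_1,\dots,v_k,h_k)$ with $v_l\in[w]$ and $0\le h_l<b$. Put $v_0=1$ and $g_l=(l,v_{l-1},v_l)$. The pair $(\lambda,\lambda')$ \emph{fits} $\eta$ if $\lambda$ and $\lambda'$ differ exactly at the links $g_1,\dots,g_k$, and at $g_l$ the amount in $\lambda'$ is the smaller one and the highest differing bit is $h_l$.

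For $v\in[w]$, put $g_{k+1}=(k+1,v_k,v)$ and $h_{k+1}=0$. For $l=0,\dots,k$, the corridor $(l,v_l)$ contains the credit block of $g_{l+1}$ and, later and only if $l\ge1$, the debit block of $g_l$. In this corridor the pattern $\sigma^{\eta,v}$ takes the value
\begin{itemize}
\item $|\omega_p|$ at the steps of that credit block with bit position at most $h_{l+1}$, and at all steps of that debit block;
\item $Q^l$ at the steps strictly between the two blocks (for $l=0$, at all steps after the credit block).
\end{itemize}
At all other steps, $\sigma^{\eta,v}$ is $0$.
\end{definition}

\begin{lemma}[One debt]
\label{lem:debt}
Let $(\lambda,\lambda')$ fit a history $\eta$ of depth $k$, and let $\xi_z=\sigma^{\eta,v}$. Under $(\lambda',\xi)$, the only arc of $C(\lambda,z)$ that can have negative reduced weight is the one at the last step of the credit block of $(k+1,v_k,v)$.
\end{lemma}

\paragraph{What a pair of nodes can see.}
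For the rest of the section, suppose that a switching network with $S\le K^{R-1}$ nodes accepts exactly the arc sets of $H$ that contain a negative cycle. Let $Z(\lambda',\xi)$ be the set of nodes reachable from $\s$ through arcs whose labels have non-negative reduced weight under $(\lambda',\xi)$. These labels contain no negative cycle, so $\tsink\notin Z(\lambda',\xi)$. For an ordered pair of nodes $\alpha=(a,a')$, let
\[
Y(\lambda',\alpha)=\{\xi:\ a\in Z(\lambda',\xi),\ a'\notin Z(\lambda',\xi)\}.
\]
Give the tables the uniform probability measure. A \emph{cylinder} is a set of tables defined by prescribing the value of at most one vertex in each layer. Put $\beta=S^{-2}(9T+3)^{-L}$.

\begin{lemma}[Pruning]
\label{lem:prune}
For each $\lambda'\in\Lambda$ there is a set $Y^*(\lambda')$ of tables that meets every cylinder and has the following property. For every pair $\alpha$ and every cylinder $B$, the set $Y^*(\lambda')\cap Y(\lambda',\alpha)\cap B$ is empty or has measure at least $\beta$.
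\end{lemma}

Say that $(\lambda',\alpha)$ \emph{shows} a pattern $\sigma$ along $z$ if $\xi_z=\sigma$ for some $\xi\in Y^*(\lambda')\cap Y(\lambda',\alpha)$. Given a route $z$ and a history $\eta$ of depth at most $R-2$, call $v\in[w]$ \emph{open} for $(\lambda',\alpha,\eta)$ if $(\lambda',\alpha)$ shows $\sigma^{(\eta,v,h),v'}$ for all $0\le h<b$ and $v'\in[w]$. Call $v$ \emph{stuck} if $(\lambda',\alpha)$ shows $\sigma^{\eta,v}$ but $v$ is not open.

\begin{lemma}[A good route]
\label{lem:route}
There are a route $z$ and a set $\Lambda^*\subseteq\Lambda$ with $|\Lambda^*|\ge|\Lambda|/2$ such that, for every $\lambda'\in\Lambda^*$, every pair $\alpha$ and every history $\eta$ of depth at most $R-2$, fewer than $K$ values are stuck.
\end{lemma}

\begin{lemma}[Lowering an amount]
\label{lem:lower}
For this route there are non-empty sets $\Lambda_0\subseteq\dots\subseteq\Lambda_{R-1}=\Lambda^*$ with the following property. Let $k\le R-2$, let $\lambda'\in\Lambda_k$, let $v$ be open for $(\lambda',\alpha,\eta)$, and let $g$ be a link. Then $v$ is open for $(\lambda'',\alpha,\eta)$ for some $\lambda''\in\Lambda_{k+1}$ that is smaller than $\lambda'$ at $g$ and equal to it elsewhere.
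\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:cycles}]
Take $\lambda\in\Lambda_0$ and an accepting path for $C(\lambda,z)$. Its ends show all $w=K^2$ patterns of the empty history. Cut the path into $K$ pieces. One piece shows $K$ of the patterns, so it has an open value (Lemma~\ref{lem:route}). After one amount is lowered (Lemma~\ref{lem:lower}), that piece shows all $w$ patterns of a longer history. After $R-1$ rounds the piece is a single arc, and by Lemma~\ref{lem:debt} its label lies in $w$ different blocks.
\end{proof}

\section{The Range of Distances Must Be Polynomial}
\label{sec:consequences}

Together with the unary network, Theorem~\ref{thm:main} determines for which $D$ the min-cut approach always has polynomial size.

\begin{corollary}
\label{cor:threshold}
\begin{itemize}
\item[(i)] Let $D=D(n)$. All $c\in\{1,\dots,D\}^{P\times N}$ have exact cut formulations of size $n^{O(1)}$ if and only if $D=n^{O(1)}$.
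\item[(ii)] If size $O(n^{C}D^{\delta})$ suffices for all $n$, $D$ and $c$, with constants $C\ge1$ and $\delta>0$, then $C\delta\ge\gamma^2/4$. In particular, size $n^{O(1)}D^{o(1)}$ does not suffice.
\item[(iii)] For an explicit $c\in[1,3]^{P\times N}$, every exact cut formulation has size $2^{n^{\Omega(1)}}$.
\item[(iv)] For $c\in[1,3]^{P\times N}$ and error $\varepsilon\in(0,1]$, size $O(n/\varepsilon)$ always suffices, and size $n^{O(1)}(1/\varepsilon)^{o(1)}$ does not.
\end{itemize}
\end{corollary}

One might instead try to move the masses to an unweighted graph and apply the unary network there. This fails for the same reason.

\begin{corollary}
\label{cor:metric}
Let $c$ be as in Corollary~\ref{cor:threshold}(iii). Let $X$ be a metric space with $k$ points and integer distances at most $k$. Let $\Phi$ be an affine map from pairs $(\mu,\nu)$ to signed measures of total mass $0$ on $X$. If $\W_1(\Phi^+,\Phi^-)-\W_c$ is an affine function of $(\mu,\nu)$, then $k\ge2^{n^{\Omega(1)}}$.
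\end{corollary}

In particular, if the transportation-cost (Lipschitz-free) space of $G_c$ embeds linearly and isometrically into that of a connected unweighted graph, then that graph has $2^{n^{\Omega(1)}}$ vertices.

So far the lengths were fixed and the walk varied. In the opposite regime, Lemma~\ref{lem:residual} reduces the question to a known bound for matching.

\begin{proposition}[Variable lengths]
\label{prop:lengths}
In the graph $G_c$, give length $1$ to the edges at $i$ and $j$, and let $m_i,m_j$ be uniform on the closed neighbourhoods. Every exact cut formulation of $\kappa(i,j)$, as a function of $c\in[1,2]^{P\times N}$, has size $2^{\Omega(\sqrt n)}$.
\end{proposition}

\section{Limitations and Conclusion}
\label{sec:conclusion}

Our bounds concern the size of formulations and say nothing about running time. They do not cover sequences of cuts in which each network depends on the earlier cuts \citep{aho}, differences of cut values, or capacities that are non-linear in the masses. Some restriction on the encoding and decoding is needed, because maximum flow is complete for polynomial time under logspace reductions \citep{gss}. The instances are worst-case, and we have not optimized the constants.

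We do not determine the exact size. For integer lengths, a gap remains between Theorem~\ref{thm:main} and the upper bound $O(nD)$. It is open whether $D^{\Omega(1)}$ nodes are needed for all $D$ up to $2^{n^{\Omega(1)}}$. The boundary of polynomial size is settled: one small cut with affine capacities computes curvature for all instances when the distances are polynomially bounded integers, and for no larger range of distances.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Lemma~\ref{lem:residual} and Proposition~\ref{prop:costs}}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
For each $e\in E$ fix a maximum flow at $\theta_e$, and let $\rho_e(a,a')\ge0$ be its residual capacity from $a$ to $a'$. For a set $Z$ of nodes that contains $\s$ and not $\tsink$, put $\rho_e(Z)=\sum_{a\in Z,\,a'\notin Z}\rho_e(a,a')$. This is the capacity of the cut $Z$ at $\theta_e$ minus $F(\theta_e)$. The capacities are affine, so for $\Gamma\ne\emptyset$
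\begin{equation}
\label{eq:residual}
\min_Z\sum_{e\in\Gamma}\rho_e(Z)=|\Gamma|\,F(\theta_\Gamma)-\sum_{e\in\Gamma}F(\theta_e).
\end{equation}
Since $A$ is affine, the right-hand side is within $2M\varepsilon$ of $\gap(\Gamma)$.

Give the switching network an arc $a\to a'$ labelled $e$ whenever $\rho_e(a,a')>2M\varepsilon$. It rejects $\emptyset$. If $\Gamma\ne\emptyset$ and $\gap(\Gamma)=0$, then some $Z$ has $\sum_{e\in\Gamma}\rho_e(Z)\le2M\varepsilon$. No arc with a label in $\Gamma$ leaves this $Z$, so $\Gamma$ is rejected.

Conversely, let $\Gamma\ne\emptyset$ be rejected, and let $Z$ be the set of nodes reachable from $\s$ with labels in $\Gamma$. At most $S^2/4$ ordered pairs leave $Z$. Each has residual capacity at most $2M\varepsilon$ for every $e\in\Gamma$. By \eqref{eq:residual},
\[
\gap(\Gamma)\le2M\varepsilon+M\cdot\tfrac14S^2\cdot2M\varepsilon\le\tfrac14+\tfrac12<1,
\]
so $\gap(\Gamma)=0$.
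\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:costs}]
Choose distinct $x_e\in P$ and distinct $y_e\in N$ for $e\in E$. Put $c(x_e,y_e)=2U-\wt(e)$. Put $c(x_e,y_{e'})=2U$ if the head of $e$ is the tail of $e'$, which implies $e\ne e'$. Let all other entries be $3U$. Let $\theta_e=(\delta_{x_e},\delta_{y_e})$.

Transport between uniform measures on sets of equal size has an optimal solution that is a bijection. Hence
\[
\gap(\Gamma)=\sum_{e\in\Gamma}c(x_e,y_e)-\min_\phi\sum_{e\in\Gamma}c(x_e,y_{\phi(e)}),
\]
where $\phi$ ranges over the permutations of $\Gamma$. This is a non-negative integer.

Call $e$ \emph{broken} if $\phi(e)\ne e$ and the head of $e$ is not the tail of $\phi(e)$. The cost of $\phi$ minus that of the identity is
\[
\sum_{e:\,\phi(e)\ne e}\wt(e)+U\cdot|\{e:e\text{ is broken}\}|.
\]
If $\Gamma$ contains a negative cycle, shifting along it makes this difference negative. Conversely, if the difference is negative, then no arc is broken, by the choice of $U$. The moved arcs then form closed walks of negative total weight, and these contain a negative cycle.
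\end{proof}

\subsection{Lemmas~\ref{lem:debt} and~\ref{lem:prune}}

\begin{proof}[Proof of Lemma~\ref{lem:debt}]
Write $\sigma=\sigma^{\eta,v}$ and $d_p=\omega_p(\lambda)-\omega_p(\lambda')$. All entries of $\sigma$ are non-negative, and $d_p\ge-|\omega_p|$. The last step of the credit block of $g_{l+1}$ has $\sigma_p=Q^l$, and the first step of the debit block of $g_l$ has $|\omega_p|=2^{b-1}Q^{l-1}=Q^l/2$. We check \eqref{eq:reduced} in three cases.

Let $1\le l\le k$, and let $p$ lie in the debit block of $g_l$, or in its credit block at a bit position below $h_l$. Then $\sigma_{p-1}=2|\omega_p|$ and $\sigma_p=|\omega_p|$. The reduced weight is $d_p+|\omega_p|\ge0$.

Let $1\le l\le k$, and let $p$ be the step at bit position $h_l$ of the credit block of $g_l$. This bit is $1$ in $\lambda$ and $0$ in $\lambda'$, so $d_p=\omega_p=\sigma_p$. The reduced weight is $\sigma_{p-1}\ge0$.

Every other step has $d_p=0$. Unless it is the last step of the credit block of $g_{k+1}$, it has either $\sigma_p=0$ or $\sigma_p=\sigma_{p-1}=Q^l$ for some $l$. Its reduced weight is therefore non-negative.

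Finally, the corridor $(0,1)$ comes last, so $\sigma_L=Q^0=1$ and the arc into $o$ has reduced weight $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Start with $Y^*$ equal to the set of all tables. While some set $Y^*\cap Y(\lambda',\alpha)\cap B$ is non-empty and has measure less than $\beta$, remove it from $Y^*$. That set then stays empty, so each pair $(\alpha,B)$ is used at most once. There are at most $S^2(3T+1)^L$ such pairs. The measure removed is therefore less than $S^2(3T+1)^L\beta=3^{-L}$. Every cylinder has measure at least $3^{-L}$, so it meets the final set.
\end{proof}

\subsection{Lemma~\ref{lem:route}}

We use Janson's inequality in the following form \citep[Theorem~2.14]{jlr}. Let a random subset of a finite set contain each element independently. For non-empty subsets $A_z$, let $\chi_z$ be the indicator that the random subset contains $A_z$. Put $\bar\mu=\sum_z\mathbb E\chi_z$. Put $\bar\Delta=\sum\mathbb E\chi_z\chi_{z'}$, where the sum is over ordered pairs with $A_z\cap A_{z'}\ne\emptyset$, including $z=z'$. Then all $\chi_z$ vanish with probability at most $\exp(-\bar\mu^2/(2\bar\Delta))$.

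We also need a count. As $wb\le K^4$, there are at most $2K^{4R-8}$ histories of depth at most $R-2$. With $S^2\le K^{2R-2}$ this gives
\begin{equation}
\label{eq:count}
|\{(\alpha,\eta):\eta\text{ has depth at most }R-2\}|\le2K^{6R-10}.
\end{equation}

\begin{proof}
Fix $\lambda'$, a pair $\alpha$, and a history $\eta$ of depth $k\le R-2$. Fix also a set $V\subseteq[w]$ of size $K$ and, for each $v\in V$, a pattern $\tau^v$ of the form $\sigma^{(\eta,v,h),v'}$. Let $X$ be the set of routes along which $(\lambda',\alpha)$ shows $\sigma^{\eta,v}$ but not $\tau^v$, for every $v\in V$. Put $r=K^{17}$. We claim that
\begin{equation}
\label{eq:rare}
|X|\le(r/T)^K\,T^L=K^{-12K}\,T^L.
\end{equation}
Suppose not.

\emph{A spread subset.} Choose $J\subseteq[L]$ of maximum size such that, for some $z^0\in[T]^J$, the set $X'=\{z\in X:z_J=z^0\}$ has at least $r^{-|J|}|X|$ elements. The empty set qualifies, so $J$ exists. Then $T^{L-|J|}\ge|X'|>r^{-|J|}(r/T)^KT^L$, and since $r<T$ this gives $|J|<K$. By maximality, any prescribed values on a non-empty $J'\subseteq[L]\setminus J$ are taken by at most an $r^{-|J'|}$ fraction of $X'$.

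\emph{A value that avoids $J$.} Let $I_v$ consist of the steps of the credit block of $(k+1,v_k,v)$ and the steps of the corridor $(k+1,v)$. By Definition~\ref{def:history}, $\tau^v$ agrees with $\sigma^{\eta,v}$ outside $I_v$. The $K$ sets $I_v$, $v\in V$, are pairwise disjoint, so one of them misses $J$. Fix this $v$ and write $\tau=\tau^v$.

Let $B$ be the cylinder defined by $\xi(p,z^0_p)=\tau_p$ for $p\in J$. The pattern $\sigma^{\eta,v}$ is shown along the routes of $X'$ and agrees with $\tau$ on $J$. So the set
\[
Y'=Y^*(\lambda')\cap Y(\lambda',\alpha)\cap B
\]
is non-empty. By Lemma~\ref{lem:prune} it has measure at least $\beta$.

\emph{The other steps.} For a uniform table $\xi$, select the vertices $(p,q)$ with $p\notin J$ and $\xi(p,q)=\tau_p$. They are selected independently, each with probability $1/3$. Apply Janson's inequality to the sets $A_z=\{(p,z_p):p\notin J\}$, $z\in X'$, which are non-empty because $|J|<K\le L$. For independent uniform $z,z'\in X'$,
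\[
\frac{\bar\Delta}{\bar\mu^2}
=\mathbb E\bigl[3^{|A_z\cap A_{z'}|}\,\mathbf 1\{A_z\cap A_{z'}\ne\emptyset\}\bigr]
\le\sum_{\emptyset\ne J'\subseteq[L]\setminus J}3^{|J'|}\Pr[z_{J'}=z'_{J'}]
\le\Bigl(1+\frac3r\Bigr)^L-1\le\frac{6L}r.
\]
The last step uses $3L\le r$. So the tables for which no $A_z$ is entirely selected have measure at most $\exp(-r/(12L))$. This is less than $\beta$, because for $K\ge32$
\[
\ln(1/\beta)=2\ln S+L\ln(9T+3)\le2K\ln K+60K^7\ln K<K^{10}/24\le r/(12L).
\]
Hence some $\xi\in Y'$ and some $z\in X'$ satisfy $\xi(p,z_p)=\tau_p$ for all $p\notin J$. The same holds for $p\in J$, since $\xi\in B$. Thus $\tau$ is shown along $z\in X$, contrary to the definition of $X$. This proves \eqref{eq:rare}.

\emph{Union bound.} Fix $\lambda'$ only. Call a route bad for $\lambda'$ if at least $K$ values are stuck for some $(\alpha,\eta)$. Every bad route lies in one of the sets $X$ above. For each $(\alpha,\eta)$ there are at most $(w^2b)^K\le K^{6K}$ choices of $V$ and $(\tau^v)_{v\in V}$. By \eqref{eq:count}, \eqref{eq:rare} and $R\le K$, the fraction of bad routes is at most
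\[
2K^{6R-10}\cdot K^{6K}\cdot K^{-12K}<\tfrac12.
\]
By averaging, some route $z$ is bad for at most half of the $\lambda'\in\Lambda$. Let $\Lambda^*$ consist of the others.
\end{proof}

\subsection{Lemma~\ref{lem:lower}}

\begin{proof}
The \emph{class} of $(\alpha,\eta,v)$ is the set of $\lambda'\in\Lambda$ such that $v$ is open for $(\lambda',\alpha,\eta)$ along $z$. By \eqref{eq:count} there are at most $2K^{6R-8}$ classes. A \emph{line} is a subset of $\Lambda$ obtained by fixing the amounts of all links but one. There are $Rw^2|\Lambda|/Q\le K^{5-6R}|\Lambda|$ lines.

Put $\Lambda_{R-1}=\Lambda^*$. For $k=R-2,\dots,0$, consider every non-empty intersection of $\Lambda_{k+1}$ with one class and one line, and mark its smallest element along the line. Let $\Lambda_k$ be the set of unmarked elements of $\Lambda_{k+1}$. One round removes at most $2K^{-3}|\Lambda|$ elements. All rounds together remove at most $2K^{-2}|\Lambda|<|\Lambda^*|$, so $\Lambda_0\ne\emptyset$.

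Let $\lambda'\in\Lambda_k$ lie in the class of $(\alpha,\eta,v)$. Consider the intersection of $\Lambda_{k+1}$ with this class and with the line through $\lambda'$ on which the amount of $g$ varies. It contains $\lambda'$, which was not marked. Its smallest element is the required $\lambda''$.
\end{proof}

\subsection{Theorem~\ref{thm:cycles}}

\begin{proof}
Suppose that the network has $S\le K^{R-1}$ nodes. Take $z$ and the sets $\Lambda_k$ from Lemmas~\ref{lem:route} and~\ref{lem:lower}, and fix $\lambda\in\Lambda_0$. The cycle $C(\lambda,z)$ is negative. So the network has a path from $\s$ to $\tsink$ with fewer than $S$ arcs, all labelled by arcs of this cycle.

For $k=0,\dots,R-1$ we construct a history $\eta$ of depth $k$, a vector $\lambda'\in\Lambda_k$, and a subpath whose first and last nodes form a pair $\alpha$, such that
\begin{itemize}
\item[(a)] $(\lambda,\lambda')$ fits $\eta$;
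\item[(b)] the subpath has between $1$ and $K^{R-1-k}$ arcs;
\item[(c)] $(\lambda',\alpha)$ shows $\sigma^{\eta,v}$ along $z$ for every $v\in[w]$.
\end{itemize}

\emph{Start.} Take the empty history, $\lambda'=\lambda$, and the whole path. The set $Y(\lambda,(\s,\tsink))$ contains all tables, and $Y^*(\lambda)$ meets every cylinder. This gives (c).

\emph{Step.} Let $k\le R-2$. Cut the subpath into at most $K$ consecutive non-empty pieces, each with at most $K^{R-2-k}$ arcs. For each $v\in[w]$ take a table $\xi\in Y^*(\lambda')$ that witnesses (c). The subpath starts inside $Z(\lambda',\xi)$ and ends outside it, so one of the pieces does too. The ends of that piece, with $\lambda'$, show $\sigma^{\eta,v}$.

As $w=K^2$, a single piece, with ends $\alpha'$, does so for at least $K$ values of $v$. Since $\lambda'\in\Lambda^*$, one of these values $v$ is not stuck. It is therefore open for $(\lambda',\alpha',\eta)$.

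Apply Lemma~\ref{lem:lower} with $g=(k+1,v_k,v)$ to obtain $\lambda''\in\Lambda_{k+1}$. By (a), $\lambda'$ and $\lambda$ have the same amount at $g$. Let $h$ be the highest bit in which the amounts of $\lambda''$ and $\lambda$ at $g$ differ. Then $(\lambda,\lambda'')$ fits $(\eta,v,h)$. Since $v$ is open for $(\lambda'',\alpha',\eta)$, the pair $(\lambda'',\alpha')$ shows $\sigma^{(\eta,v,h),v'}$ for all $v'\in[w]$. So (a)--(c) hold at depth $k+1$.

\emph{End.} At depth $R-1$ the subpath is one arc $a\to a'$, labelled by an arc $e$ of $C(\lambda,z)$. By (c), for each $v\in[w]$ there is a table $\xi$ with $\xi_z=\sigma^{\eta,v}$, $a\in Z(\lambda',\xi)$ and $a'\notin Z(\lambda',\xi)$. Hence $e$ has negative reduced weight under $(\lambda',\xi)$. By (a) and Lemma~\ref{lem:debt}, the step of $e$ lies in the credit block of $(R,v_{R-1},v)$. This cannot hold for both $v=1$ and $v=2$.
\end{proof}

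\subsection{Theorem~\ref{thm:main}}

\begin{proof}
Let $K$ be the largest power of two with $K^{200}\le n$. For large $n$ we have $K\ge32$ and $K\ge n^{1/201}$. Put
\[
R=\min\Bigl\{K,\ \bigl\lfloor\tfrac17\sqrt{\log_KD}\bigr\rfloor\Bigr\}.
\]
Since $\log_KD\ge200$, we have $R\ge2$. Also $K^{49R^2}\le D$.

Let $H$ be the graph of Theorem~\ref{thm:cycles}, with $M\le K^{66}\le n$ arcs. Apply Proposition~\ref{prop:costs} with $U=K^{66+6R^2}$. The entries of the resulting matrix $c$ lie between $U$ and $3U\le K^{67+6R^2}\le D$.

Suppose that $\W_c$ has a formulation of size $S\le K^{R-1}$ and error at most $1/D$. Then $(MS)^2\le K^{130+2R}\le D$. So Lemma~\ref{lem:residual} gives a switching network on $S$ nodes that accepts exactly the arc sets containing a negative cycle. This contradicts Theorem~\ref{thm:cycles}. Therefore
\[
\log S>(R-1)\log K\ge\tfrac12R\log K\ge\min\Bigl\{\tfrac12K,\ \tfrac1{28}\sqrt{\log K\log D}\Bigr\}.
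\]
The theorem follows from $K\ge n^{1/201}$ and $28\sqrt{201}<400$.
\end{proof}

\subsection{Corollaries~\ref{cor:threshold} and~\ref{cor:metric}}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
(i) If $D=n^{O(1)}$, use the unary network of size $2n(D-1)+2$. Otherwise $\log D/\log n\to\infty$ along a subsequence, and there the bound of Theorem~\ref{thm:main} is $n^{\omega(1)}$.

(ii) If $\delta>C$, then $C\delta>1$. Otherwise put $D=\lceil n^{C/\delta}\rceil$ and let $n\to\infty$. Comparing exponents of $n$ gives $\gamma\sqrt{C/\delta}\le2C$, that is, $C\delta\ge\gamma^2/4$. A bound $n^{O(1)}D^{o(1)}$ would be $O(n^CD^\delta)$ for a fixed $C$ and every $\delta>0$.

(iii) Take $D=2^n$ and divide $c$ by $\min c$. Scaling $c$ scales $\W_c$, and a formulation can be scaled with it.

(iv) Rounding the costs up to multiples of $\varepsilon$ changes $\W_c$ by at most $\varepsilon$. The unary network for the rounded costs has size $O(n/\varepsilon)$. For the lower bound, take $D=n^k$ for a fixed integer $k$, put $\varepsilon=D^{-2}$, and let $c$ be given by Theorem~\ref{thm:main}. A formulation for $c/\min c$ with error $\varepsilon$ scales to one for $c$ with error at most $1/D$. For large $n$ it has size at least $n^{\gamma\sqrt k}$. A bound $n^C(1/\varepsilon)^{o(1)}$ equals $n^{C+o(1)}$ here, which is too small once $\gamma\sqrt k>C$.
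\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:metric}]
Write $\Phi=\Phi(\mu,\nu)$. By Kantorovich duality and total unimodularity, $\W_1(\Phi^+,\Phi^-)$ is the maximum of $\sum_x\Phi(x)u_x$ over the $1$-Lipschitz functions $u:X\to\{0,\dots,k\}$.

Use the unary encoding. Take a node $(x,l)$ for each $x\in X$ and $l\in[k]$, with an infinite arc $(x,l)\to(x',l')$ whenever $l'\le l-\dist(x,x')$. Add arcs $\s\to(x,l)$ of capacity $C+\Phi(x)$ and $(x,l)\to\tsink$ of capacity $C$, for a large constant $C$. The source sides of the finite cuts are the sets $\{\s\}\cup\{(x,l):l\le u_x\}$ with $u$ as above. Since $\Phi$ has total mass $0$, such a cut has capacity $Ck^2-\sum_x\Phi(x)u_x$.

Hence $\W_1(\Phi^+,\Phi^-)=Ck^2-F$, and $\W_c$ has an exact formulation of size $k^2+2$. Corollary~\ref{cor:threshold}(iii) gives the claim.
\end{proof}

\subsection{Proposition~\ref{prop:lengths}}

We use the theorem of \citet{rw}: a monotone circuit of fan-in two that decides whether a bipartite graph with $n$ vertices on each side has a perfect matching has depth $\Omega(n)$.

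\begin{proof}
Let $n\ge2$. As in Section~\ref{sec:background}, $\dist(x,y)=c(x,y)$ on $P\times N$. The masses at $i$ and $j$ cancel, and every other vertex has mass $1/(n+2)$. So
\[
f(c):=(n+2)\bigl(\kappa(i,j)-1\bigr)=-\min_\phi\sum_{e\in\phi}c(e),
\]
where $\phi$ ranges over the perfect matchings of $E=P\times N$. An exact formulation of $\kappa(i,j)$ of size $S$ gives one of $f$.

Let $\theta_e$ be the matrix with entry $2$ at $e$ and $1$ elsewhere. Then $f(\theta_e)=-n$ and $\gap(\Gamma)=\min_\phi|\phi\cap\Gamma|$. By Lemma~\ref{lem:residual}, a switching network on $S$ nodes accepts exactly the sets $\Gamma$ that meet every perfect matching.

Each entry of the adjacency matrix of this network is a disjunction of at most $n^2$ variables. Repeated squaring gives a monotone circuit of depth $O(\log^2S+\log n)$ for the same function. Exchanging conjunctions and disjunctions gives a circuit that accepts $\Gamma$ exactly when $E\setminus\Gamma$ misses some perfect matching, that is, when $\Gamma$ contains one. Hence $\log^2S=\Omega(n)$.
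\end{proof}

\end{document}
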